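# Stochastic Saddle Avoidance with Discontinuous Gradients: A Sharp Two-Hessian Criterion and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known proofs that stochastic gradient descent (SGD) avoids strict saddles require either persistent noise in an unstable direction or smooth sample gradients. ReLU networks can violate both requirements at a point where the expected loss is twice differentiable. We study i.i.d. sampling with locally bounded, piecewise smooth sample gradients whose discontinuities meet a ball of radius $r$ with probability $O(r)$. The step-sizes are nonincreasing and square-summable, with $1/\alpha_{k+1}-1/\alpha_k\to\sigma<\infty$. A saddle then has two Hessians: the Hessian $H$ of the expected loss and the expectation $A$ of the sample Hessians. Let $\vartheta$ be the least eigenvalue of $A$ on the smallest subspace that contains the negative eigenspaces of $H$ and is invariant under both matrices. We prove that if $\vartheta<\sigma$ and the iterates have densities, then SGD avoids the saddle almost surely, without any excitation. Conversely, every pair with $\vartheta>\sigma$ is realized by a loss whose saddle attracts SGD.

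We apply the criterion to online least-squares training of ReLU networks of any depth and width, with bounded data, a continuous input density and regression function, and noisy labels. With weight decay $\lambda>0$ and small steps $\alpha_k=c/(k+k_0)$, randomly initialized SGD avoids all strict saddles with nondegenerate kinks whenever $c\lambda<1$. The constant $1$ is optimal.

## 1 Introduction

There are two established explanations of why stochastic gradient methods do not converge to strict saddles. The first is noise. If the stochastic error keeps a component of fixed size along an unstable direction, the iterates are pushed away [2, 3, 4]. The second is random initialization. For deterministic methods, the points attracted to a strict saddle form a null set [5, 6]. Qiu, Ma, Milzarek and Zhang [1] recently carried this second explanation over to stochastic recursions. They fix the sample path and construct a center-stable graph for it, which removes the excitation assumption.

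Neither explanation covers the training of a ReLU network, for the following reasons.

**Limitation 1: Excitation.** Splitting a neuron into two proportional copies often turns a critical point of a narrow network into a strict saddle of a wider one [11, 12]. The unstable direction separates the copies. At the saddle, every sample gradient is orthogonal to this direction, however noisy the labels are. The avoidance theorems for nonsmooth objectives in [7, 8] also assume excitation, so they do not help here.

**Limitation 2: Smooth sample maps.** The framework of [1] requires equicontinuous sample Jacobians near the saddle. A ReLU sample gradient jumps whenever a neuron switches on or off, and there are samples for which this happens arbitrarily close to the saddle. Averaging turns these jumps into curvature that no sample Hessian records. The pathwise linearization can therefore be stable while the mean field is unstable.

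The counterexamples in [9, 10] concern a different issue, namely objectives that are themselves nonsmooth at the limit. The attraction of saddles studied in [13, 14] is caused by multiplicative noise that is large relative to the curvature. Here the objective is twice differentiable at the saddle and the step-sizes vanish.

### 1.1 Our solutions and contributions

Two trajectories driven by the same samples behave differently on two scales. At distances much smaller than $\alpha_k$, a discontinuity rarely falls between them, and their difference follows $A$. At distances much larger than $\alpha_k$, the jumps average out, and their difference follows $H$. In the time variable $\sum_{i<k}\alpha_i$, the boundary between these scales shrinks at the exponential rate $\sigma$. Avoidance is decided by comparing this rate with the contraction produced by $A$.

- First, we prove avoidance when $\vartheta<\sigma$ and the iterates have densities (Theorem 2.5). For smooth samples this condition always holds. We also show that, from any initialization, infinitely many sample gradients with an unstable component of fixed size prevent convergence to the saddle, however rarely they occur.
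- Second, we show that no better criterion can be stated in terms of $H$, $A$ and $\sigma$, apart from the borderline case $\vartheta=\sigma$ (Theorem 2.7).
- Third, we evaluate the criterion for ReLU networks under Assumption 4.1, at saddles that are regular in the sense of Definition 4.2 (Theorem 4.5). Saddles without proportional neurons are avoided for all the schedules we consider. All regular saddles are avoided when $0<\lambda<\sigma$. This threshold is independent of depth, width and data, and it is optimal (Proposition 4.6).

| framework | no excitation | discontinuous sample gradients | references |
|---|---|---|---|
| Stochastic approximation | no | yes | [2, 3, 4] |
| Stochastic subgradient methods | no | yes | [7, 8] |
| Pathwise center-stable graphs | yes | no | [1] |
| Two-Hessian criterion | yes | yes | this paper |

The proof borrows the path-dependent change of variables from [1]. It also uses an idea from the theory of hyperbolic maps with singularities [16]: a local invariant manifold survives if its backward images are too small to be cut. A step-size threshold caused by summably rare events appears in the two-armed bandit analysis of [15]. Our results do not contain those of [1] on unbounded noise, proximal methods or random reshuffling.

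### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r(z)$ for the open ball, and $t_+:=\max\{t,0\}$. The symbol $\mathbb E_k$ denotes expectation given the history before iteration $k$. Constants $C$ may change from line to line.

Section 2 states the general results, and Section 3 proves the avoidance theorem. Section 4 treats ReLU networks. The appendices contain two standard martingale tools and the calculus of kinks.

## 2 Framework and theory

### 2.1 Stochastic recursion

Let $G:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable. We study
$$z^{k+1}=z^k-\alpha_kG(z^k;\xi^k),\tag{2.1}$$
where the samples $\xi^k$ are i.i.d. and independent of $z^0$. The mean field is $F(z):=\mathbb E\,G(z;\xi)$.

**Assumption 2.1 (Step-sizes).** The sequence $\{\alpha_k\}$ is positive and nonincreasing, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to\sigma\in[0,\infty)$.

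This assumption is in force throughout. For $\alpha_k=c/(k+k_0)^p$, we have $\sigma=0$ if $\frac12<p<1$ and $\sigma=1/c$ if $p=1$. In general,
$$\frac{\alpha_{k+1}}{\alpha_k}=1-(\sigma+o(1))\alpha_k,\qquad\text{and}\qquad\sum_k\prod_{i<k}|1-\mu\alpha_i|<\infty\quad\text{for }\mu>\sigma.\tag{2.2}$$
For the second claim, put $\beta:=(\mu-\sigma)/2$. The product divided by $\alpha_k$ eventually shrinks by a factor of at most $1-\beta\alpha_k$ per step, and the resulting series telescopes.

**Definition 2.2 (Admissible strict saddles).** A zero $z^*$ of $F$ is an *admissible strict saddle* if the following hold for some bounded neighborhood $\mathcal U$ and some $L>0$.

- *(Rare cuts).* We have $\|G\|\le L$ on $\mathcal U\times\Xi$. There is a measurable function $\operatorname{rad}\ge0$ on $\mathcal U\times\Xi$ such that, on $B_{\operatorname{rad}(z;\xi)}(z)$, the derivative $\mathrm DG(\cdot;\xi)$ exists, is bounded by $L$ and is $L$-Lipschitz. Moreover,
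$$\mathbb P(\operatorname{rad}(z;\xi)\le r)\le Lr\qquad\forall\,z\in\mathcal U,\ r>0.$$
- *(Hessian of the mean).* There is a symmetric matrix $H$ with $\lambda_{\min}(H)<0$ and $F(z)-F(w)=H(z-w)+o(\|z-w\|)$ as $z,w\to z^*$.
- *(Mean of the Hessians).* With $A(z):=\mathbb E\,\mathrm DG(z;\xi)$, the matrix $A:=A(z^*)$ is symmetric.

Distinguish whether or not $\operatorname{rad}(z;\xi)>\|z-w\|$. This gives a constant $L_1$ such that, for $z,w\in\mathcal U$ and $q\in\{1,2\}$,
$$\mathbb E\|G(z;\xi)-G(w;\xi)\|^q\le L_1\|z-w\|,\qquad\|A(z)-A(w)\|\le L_1\|z-w\|.\tag{2.3}$$

Let $E_u$ be the span of the eigenvectors of $H$ with negative eigenvalues. Let $\mathcal N$ be the smallest subspace that contains $E_u$ and is invariant under both $H$ and $A$. We denote the orthogonal projections onto $E_u$ and $\mathcal N$ by $P_u$ and $P$, and set
$$\vartheta:=\lambda_{\min}(A|_{\mathcal N}).$$

### 2.2 Examples

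**Example 2.3 (Smooth samples).** Suppose the sample gradients and Hessians are uniformly bounded and uniformly Lipschitz near $z^*$. Then $A=H$ and $\vartheta=\lambda_{\min}(H)<0\le\sigma$.

**Example 2.4 (A random hinge).** Let $\xi$ be uniform on $[0,1]$, and let $G$ be the derivative of $\frac\lambda2z^2-(\lambda+1)(|z|-\xi)_+$. The expected loss is $-z^2/2$ on $[-1,1]$. Thus $H=-1$, whereas $A=\vartheta=\lambda$.

### 2.3 Main avoidance results

We say that $z^*$ is *avoided* if, for some $\delta>0$, the event
$$\mathcal E_\delta:=\{z^k\in B_\delta(z^*)\text{ for all large }k\}$$
has probability zero.

**Theorem 2.5 (Two-Hessian criterion).** *Let $z^*$ be an admissible strict saddle.*

*(a) If $\vartheta<\sigma$ and every $z^k$ has a density, then $z^*$ is avoided.*

*(b) If $PG(z^*;\xi)\ne0$ with positive probability, then $z^*$ is avoided from any initialization.*

*(c) From any initialization, $PG(z^k;\xi^k)\to0$ almost surely on the event $\{z^k\to z^*\}$.*

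The iterates have densities if $z^0$ has one and preimages of null sets under the update maps are null. Injectivity is not needed.

**Corollary 2.6.** *Let $\mathcal Z^*$ be any set of admissible strict saddles, each satisfying the hypothesis of (a) or (b). Almost surely, the iterates do not converge to a point of $\mathcal Z^*$.*

*Proof.* Countably many of the balls provided by Theorem 2.5 cover $\mathcal Z^*$. ∎

**Theorem 2.7 (Sharpness).** *Let $H$ and $A$ be symmetric matrices with $\lambda_{\min}(H)<0$ and $\vartheta>\sigma$. There are piecewise polynomial sample losses for which $0$ is an admissible strict saddle with these two Hessians, and*
$$\mathbb P(z^k\to0\mid z^0=z)\to1\qquad\text{as }z\to0.$$

*Proof.* The matrix $H-A$ preserves $\mathcal N$ and $\mathcal N^\perp$. Write $H-A=\sum_ib_iv_iv_i^\top$ with orthonormal vectors $v_i$, each lying in one of these two subspaces. For $\xi$ uniform on $[0,1]$, set
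$$f(z;\xi):=\tfrac12\langle z,Az\rangle+\sum_ib_i\big(|\langle v_i,z\rangle|-\xi\big)_++\tfrac14\|z-Pz\|^4.$$
Let $G$ be its gradient, with the derivative of a hinge set to zero at its kink. Since $\mathbb E(|t|-\xi)_+=t^2/2$ for $|t|\le1$, the expected loss on the unit ball is $\frac12\langle z,Hz\rangle+\frac14\|z-Pz\|^4$. Definition 2.2 holds with the prescribed matrices and $\operatorname{rad}:=\min\{1,\min_i\big||\langle v_i,z\rangle|-\xi\big|\}$.

The components $Pz^k$ and $w^k:=z^k-Pz^k$ evolve separately. Let $x^0:=Pz$ and $x^{k+1}:=(I-\alpha_kA)x^k$. By (2.2), $\sum_k\|x^k\|\le C\|z\|$. We have $Pz^k=x^k$ for all $k$ unless $\xi^k\le\|x^k\|$ for some $k$, and this has probability at most $C\|z\|$.

Since $H\succeq0$ on $\mathcal N^\perp$, as long as $\|w^k\|<1$ we have
$$\mathbb E_k\|w^{k+1}\|^2\le\|w^k\|^2-2\alpha_k\|w^k\|^4+C\alpha_k^2.$$
By Lemma A.2, the probability that $w^k\to0$, given $w^m$, is at least $1-\|w^m\|^2-C\sum_{k\ge m}\alpha_k^2$. For fixed $m$, $w^m\to0$ almost surely as $z\to0$. Letting $z\to0$ and then $m\to\infty$ completes the proof. ∎

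## 3 Proof of Theorem 2.5

Fix an admissible strict saddle $z^*$ and write $B_\delta:=B_\delta(z^*)$, where $\delta<1$ and $B_\delta\subset\mathcal U$. Let $q_k^\delta(z)$ be the probability that (2.1), started from $z$ at time $k$, lies in $B_\delta$ at all times from $k$ on. Define the deterministic *trapping sets*
$$\mathcal T_k^\delta:=\{z:q_k^\delta(z)>1-\delta\}.$$
They shrink as $\delta$ decreases. By the Markov property and Lévy's zero–one law,
$$q_k^\delta(z^k)\to1\qquad\text{almost surely on }\mathcal E_\delta.\tag{3.1}$$

As Theorem 2.7 indicates, trapping sets need not be null, so in general no center-stable graph contains them. We proceed in four steps instead.

*Step 1.* The instability of $H$ makes the trapping sets thin along $E_u$ on the scale $\alpha_k$.

*Step 2.* A blow-up at this scale extends the thinness to $\mathcal N$. Parts (b) and (c) follow.

*Step 3.* If $\vartheta<\sigma$, then most trajectories carry an uncut disc whose radius at time $k$ is comparable to $\alpha_k$.

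*Step 4.* A thin set fills only a small fraction of each disc. This bounds $q_m^\delta$ away from one almost everywhere.

### 3.1 Separation of nearby trajectories

**Lemma 3.1.** *For every $\kappa\ge1$ there are $\delta,c>0$ with the following property. Suppose $\|z-z'\|\le\kappa\alpha_k$ and $\|P_u(z-z')\|\ge\alpha_k/\kappa$. Then the trajectories started from $z$ and $z'$ at time $k$, with common samples, both stay in $B_\delta$ forever with probability at most $1-c$.*

*Proof.* Choose $\nu>0$ with $H\preceq-2\nu I$ on $E_u$. Take $R$ so large that $t:=(2+3L_1)/(\nu R)$ satisfies
$$t\le1\qquad\text{and}\qquad\frac{\kappa^2}{2R}+t^2R<\frac1{2\kappa}.$$
Choose $\delta$ so that $\|F(z)-F(w)-H(z-w)\|\le\|z-w\|/R$ on $B_\delta$. Put $a:=\alpha_k$ and
$$\phi(y):=\sqrt{\|y\|^2+R^2a^2}-Ra.$$
This function is $1$-Lipschitz, $\nabla\phi(y)$ is a nonnegative multiple of $y$, and $\nabla^2\phi\preceq I/(Ra)$. Moreover,
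$$t\|y\|-t^2Ra\le\phi(y)\le\|y\|^2/(2Ra).\tag{3.2}$$

Let $D_i$ be the difference of the trajectories, and put $u_i:=P_uD_i$ and $y_i:=D_i-u_i$. We stop all processes when either trajectory leaves $B_\delta$. Before that time, Jensen's inequality, Taylor's formula, (2.3) and $\alpha_i\le a$ give
$$\mathbb E_i\|u_{i+1}\|\ge(1+2\nu\alpha_i)\|u_i\|-\frac{\alpha_i}R\|D_i\|,\qquad\mathbb E_i\phi(y_{i+1})\le\phi(y_i)+\frac{\alpha_i}R\Big(1+\frac{L_1}2\Big)\|D_i\|.$$
The process $V_i:=\|u_i\|-\phi(y_i)$ also satisfies $\operatorname{Var}_i(V_{i+1})\le2L_1a\alpha_i\|D_i\|$.

Set $\pi_k:=1$, $\pi_{i+1}:=\pi_i/(1+\nu\alpha_i)$ and $M_i:=\pi_iV_i$. Combining the three estimates and using (3.2), we obtain
$$\mathbb E_iM_{i+1}-M_i-\frac{\operatorname{Var}_i(M_{i+1})}{Ra}\ge\nu\alpha_i\pi_{i+1}\big(\|u_i\|+\phi(y_i)-t\|D_i\|\big)\ge-(\pi_i-\pi_{i+1})t^2Ra.$$
Let $Y$ be the martingale part of $M$, with $Y_k=0$. Summation yields
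$$-Y_i\ge M_k-t^2Ra-M_i+\frac{\langle Y\rangle_i}{Ra}.$$
By (3.2) and the choice of $R$, we have $M_k-t^2Ra>a/(2\kappa)$. If both trajectories stay in $B_\delta$, then $M_i\to0$, since $V_i$ is bounded and $\pi_i\to0$. In that case $-Y_i\ge a/(2\kappa)+\langle Y\rangle_i/(Ra)$ for some $i$. By Lemma A.1, this has probability at most $(1+1/(2\kappa R))^{-1}$. ∎

### 3.2 Thinness of the trapping sets

**Proposition 3.2.** *Let $\kappa\ge1$. For all sufficiently small $\delta>0$, all $k\ge1/\delta$ and all $z,z'\in\mathcal T_k^\delta$,*
$$\|z-z'\|\le\kappa\alpha_k\quad\Longrightarrow\quad\|P(z-z')\|\le\alpha_k/\kappa.$$

*Proof.* Let $\mathcal Y_\delta$ be the closure of $\{(z-z')/\alpha_k:k\ge1/\delta,\ z,z'\in\mathcal T_k^\delta\}$, and put $\mathcal Y:=\bigcap_{\delta>0}\mathcal Y_\delta$. By compactness, it suffices to prove $\mathcal Y\perp\mathcal N$. Lemma 3.1 gives $\mathcal Y\perp E_u$. We show that $Hy$ and $Ay$ lie in $\operatorname{span}\mathcal Y$ for every $y\in\mathcal Y$. Since both matrices are symmetric, $\mathcal Y^\perp$ is then invariant under both, and so it contains $\mathcal N$.

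Take a sequence $\delta\to0$, times $k\ge1/\delta$ and points $z,z'\in\mathcal T_k^\delta$ with $(z-z')/\alpha_k\to y$. All limits below are along this sequence. Fix $s\in(0,1]$, and let $l$ be the first index with $\sum_{k\le i<l}\alpha_i\ge s$. By (2.2), $\alpha_l/\alpha_k\to e^{-\sigma s}$.

Run the two trajectories with common samples, and let $z^i$ be the one started from $z$. Let $Y_i$ be their difference divided by $\alpha_k$, stopped when either leaves $B_\delta$. Stopping has probability at most $2\delta$. Before stopping,
$$\mathbb E_iY_{i+1}=(I-\alpha_iH)Y_i+o(\alpha_i\|Y_i\|),\qquad\mathbb E_i\|Y_{i+1}-Y_i\|^2\le L_1\alpha_i\|Y_i\|.$$
Gronwall's inequality gives $\max_{k\le i\le l}\mathbb E\|Y_i\|^2\le C$, with $C$ independent of $s$. Hence $\mathbb EY_{i+1}=(I-\alpha_iH)\mathbb EY_i+o(\alpha_i)$, and so $\mathbb EY_l\to e^{-sH}y$. Along a subsequence, $Y_l$ converges in law to some $Y$. By uniform integrability, $\mathbb EY=e^{-sH}y$.

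We have $\mathbb E[1-q_l^\delta(z^l)]\le1-q_k^\delta(z)<\delta$, and likewise for the other trajectory. Both endpoints therefore lie in $\mathcal T_l^{\sqrt\delta}$ with probability at least $1-2\sqrt\delta$. It follows that $e^{\sigma s}Y\in\mathcal Y$ almost surely. Taking expectations gives $e^{-sH}y\in\operatorname{span}\mathcal Y$.

Say that a cut occurs at step $i$ if $\operatorname{rad}(z^i;\xi^i)\le\alpha_k\|Y_i\|$. The probability of a cut before time $l$ and before stopping is at most
$$C(l-k)\alpha_k\le Ce^{\sigma s}s+o(1).$$
This is less than $\frac12$ when $s$ is small. Without cuts or stopping,
$$Y_{i+1}=\big(I-\alpha_i\mathrm DG(z^i;\xi^i)+O(\alpha_i\delta)\big)Y_i.$$
The product of the matrices $I-\alpha_i\mathrm DG(z^i;\xi^i)$ over $k\le i<l$ tends to $e^{-sA}$ in probability. Indeed, before stopping their conditional means are $I-\alpha_iA+O(\alpha_i\delta)$, and the martingale error has second moment $O(\sum_{i\ge k}\alpha_i^2)$. Thus $Y=e^{-sA}y$ with probability at least $\frac12$, which gives $e^{-sA}y\in\operatorname{span}\mathcal Y$.

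Differentiating both inclusions at $s=0$ finishes the proof. ∎

*Proof of Theorem 2.5 (b) and (c).* Take $\kappa\ge\max\{1,4L\}$ and $\delta\le1/\kappa$ as in Proposition 3.2. Define
$$\Xi_k:=\{\xi:z^k-\alpha_kG(z^k;\xi)\in\mathcal T_{k+1}^\delta\}.$$
By Markov's inequality, $\Xi_k$ has measure at least $1-(1-q_k^\delta(z^k))/\delta$. By (3.1), almost surely on $\mathcal E_\delta$ this measure tends to one, and $\xi^k\in\Xi_k$ for all large $k$.

For large $k$ and $\xi,\xi'\in\Xi_k$, Proposition 3.2 gives $\|PG(z^k;\xi)-PG(z^k;\xi')\|\le1/\kappa$. Average over $\xi'$ and use $\|F(z^k)\|\le L_1\delta$. On $\mathcal E_\delta$ this yields
$$\sup_{\xi\in\Xi_k}\|PG(z^k;\xi)\|\le(1+L_1)/\kappa+o(1).$$
Taking $\xi=\xi^k$ and letting $\kappa\to\infty$ proves (c). If $\mathbb P(\mathcal E_\delta)>0$, the same bound and (2.3) give $\mathbb E\|PG(z^*;\xi)\|\le(1+2L_1)/\kappa$. Under the hypothesis of (b), this is false for large $\kappa$. ∎

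### 3.3 Uncut discs

From now on assume $\vartheta<\sigma$. Let $e\in\mathcal N$ be a unit vector with $Ae=\vartheta e$. Let $E\ni e$ be the span of all eigenvectors of $A$ with eigenvalue at most $\vartheta$, and let $\Pi$ be the orthogonal projection onto $E$. Choose $\gamma>0$ such that
$$\mu:=\vartheta+\gamma<\sigma\qquad\text{and}\qquad A\succeq\mu I\ \text{ on }E^\perp.$$
Put $\beta:=(\sigma-\mu)/2$ and $\eta:=\min\{1,\beta/(32L)\}$. For $m\le l\le k$, define the radii
$$\rho_l:=\eta\alpha_k\prod_{i=l}^{k-1}(1-\mu\alpha_i)^{-1}.$$
For large $m$, (2.2) gives $\rho_l\le\eta\alpha_l\prod_{i=l}^{k-1}(1-\beta\alpha_i)$. Consequently,
$$\sum_{l=m}^{k-1}\rho_l\le\eta/\beta,\qquad\text{and}\qquad\rho_m\to0\quad\text{as }k\to\infty.\tag{3.3}$$
This is the only place where $\vartheta<\sigma$ is used.

Let $\Phi(x)$ be the state at time $k$ of the trajectory $\{z^l\}$ with $z^m=x$. Along this trajectory set
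$$J_l:=\mathrm DG(z^l;\xi^l)-A(z^l),\qquad S_l:=\sum_{i=l}^{k-1}\alpha_iJ_i.$$
Fix $\varepsilon\in(0,\frac12]$. We call $x$ *good* for the given samples if, for $m\le l<k$,
$$z^l\in B_\delta,\qquad\operatorname{rad}(z^l;\xi^l)>4\rho_l,\qquad\|S_l\|\le\varepsilon.$$
Until the trajectory leaves $B_\delta$, the $J_l$ are bounded martingale differences. By (3.3) and Doob's inequality, for large $m$, every $k>m$ and every $x$,
$$\mathbb P(\text{the trajectory stays in }B_\delta\text{ and }x\text{ is not good})\le\frac{4L\eta}\beta+\frac C{\varepsilon^2}\sum_{i\ge m}\alpha_i^2\le\frac14.\tag{3.4}$$

**Lemma 3.3.** *Let $\varepsilon,\delta$ be sufficiently small and $m$ sufficiently large, independently of $k$. Let $W$ be a translate of $E$, put $g:=\Pi\circ\Phi|_W$, and let $x\in W$ be good. Then $g$ restricts to a diffeomorphism from an open neighborhood $O_x\subset W$ of $x$ onto $B_{\rho_k}(g(x))\cap E$. Its Jacobian determinant varies by a factor of at most $2$ on $O_x$. Moreover, $\operatorname{diam}O_x\le6\rho_m$ and $\operatorname{diam}\Phi(O_x)\le3\rho_k$.*

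*Proof.* Following [1], put $U_l:=I-S_l$ and use the coordinate $y=U_l(z-z^l)$ at time $l$. Note that $U_k=I$ and $U_{l+1}=U_l+\alpha_lJ_l$. In these coordinates, the $l$-th update $\Psi_l$ fixes $0$ and is $\mathcal C^1$ on $B_{2\rho_l}(0)$. Its derivative is
$$\mathrm D\Psi_l(y)=I-\alpha_l\big[\mathrm DG(z;\xi^l)-J_l-S_{l+1}\mathrm DG(z;\xi^l)\big]U_l^{-1}=:I-\alpha_l\big(A+R_l(y)\big).$$
Here $R_l$ is $C$-Lipschitz and $\|R_l\|\le C(\varepsilon+\delta+\alpha_m)\le\gamma/10$.

We construct graphs $\Gamma_l$ of $\mathcal C^1$ maps $\varphi_l:B_{\rho_l}(0)\cap E\to E^\perp$ such that
$$\varphi_l(0)=0,\qquad\|\mathrm D\varphi_l\|\le1,\qquad\Gamma_{l+1}\subset\Psi_l(\Gamma_l).$$
Let $\Gamma_m$ be the corresponding piece of the subspace $U_mE$. Given $\Gamma_l$, write $y=u+\varphi_l(u)$ and $X=\mathrm D\varphi_l(u)$, and define linear maps on $E$ by
$$Q:=\Pi\,\mathrm D\Psi_l(y)(I+X),\qquad T:=(I-\Pi)\,\mathrm D\Psi_l(y)(I+X).$$
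The map $u\mapsto\Pi\Psi_l(u+\varphi_l(u))$ has derivative $Q$, which is within $\alpha_l\gamma/5$ of $(I-\alpha_lA)|_E$. It therefore multiplies distances by at least $1-\alpha_l(\vartheta+\gamma/5)\ge1-\mu\alpha_l$. So it is a diffeomorphism whose image contains $B_{\rho_{l+1}}(0)\cap E$, and this defines $\Gamma_{l+1}$. The new slope is $X^+=TQ^{-1}$. Since $\|T\|\le1-\alpha_l(\vartheta+4\gamma/5)$, we have $\|X^+\|\le1$.

Now compare two points of $\Gamma_l$, marking the second by a tilde. Then
$$\|Q-\tilde Q\|\le\tfrac\gamma{10}\alpha_l\|X-\tilde X\|+C\alpha_l\rho_l,$$
$$\|T-\tilde T\|\le\big(1-\mu\alpha_l+\tfrac\gamma{10}\alpha_l\big)\|X-\tilde X\|+C\alpha_l\rho_l.$$
Also $X^+-\tilde X^+=[T-\tilde T-\tilde X^+(Q-\tilde Q)]Q^{-1}$. For large $m$, the oscillation $\omega_l$ of $\mathrm D\varphi_l$ thus satisfies
$$\omega_{l+1}\le(1-\gamma\alpha_l/2)\,\omega_l+C\alpha_l\rho_l,\qquad\omega_m=0.$$
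Summation gives $\sum_l\alpha_l\omega_l\le C\sum_l\alpha_l\rho_l\le C\alpha_m$. The oscillation of $\log\det Q$ at step $l$ is at most $C\alpha_l(\omega_l+\rho_l)$. The sum of these oscillations is at most $C\alpha_m\le\log2$.

Let $O_x$ be the pullback of $\Gamma_k$ through these graphs, written in the original coordinates. The Jacobian determinant of $g$ on $O_x$ is a constant times the product of the determinants $\det Q$. The diameter bounds follow from $\|\mathrm D\varphi_l\|\le1$ and $\|U_m^{-1}\|\le2$. ∎

### 3.4 Completion of the proof

Let $|\cdot|$ denote Lebesgue measure on $W$. Fix a ball $\mathcal Q\subset W$ and, for the moment, the samples. Let $\kappa\ge3$, let $\delta$ be as in Proposition 3.2, and let $k\ge1/\delta$.

For good $x\in\mathcal Q$, let $O'_x\subset O_x$ be the preimage of the concentric ball of radius $\rho_k/2$. Choose a maximal family of good points $x_j\in\mathcal Q$ for which the sets $O'_{x_j}$ are disjoint. This family is countable.

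We claim that the sets $O_{x_j}$ cover all good points of $\mathcal Q$. For such a point $x$, the set $O'_x$ meets some $O'_{x_j}$. The two inverse branches of $g$ then agree at one point, and $\|g(x)-g(x_j)\|<\rho_k$. The set where they agree is closed in the intersection of their domains. It is also open, since $g$ is injective on the open set $O_{x_j}$. The intersection is convex, so the branches agree on all of it. Evaluating at $g(x)$ gives $x\in O_{x_j}$.

Since $e\in\mathcal N\cap E$, Proposition 3.2 shows that $g$ maps $O_{x_j}\cap\Phi^{-1}(\mathcal T_k^\delta)$ into a slab of width $\alpha_k/\kappa$ normal to $e$. Recall that $\rho_k=\eta\alpha_k$. The Jacobian bound gives
$$|O_{x_j}\cap\Phi^{-1}(\mathcal T_k^\delta)|\le\frac{C_n}{\kappa\eta}|O'_{x_j}|,$$
where $C_n$ depends only on the dimension. We now fix the constants in the following order: first $\kappa\ge8C_n/\eta$, then $\varepsilon$ and $\delta$, and then a lower bound $m_0$ for $m$. Summing over $j$ yields
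$$\big|\{x\in\mathcal Q:x\text{ is good},\ \Phi(x)\in\mathcal T_k^\delta\}\big|\le\tfrac18|\mathcal Q^+|,$$
where $\mathcal Q^+$ is the $6\rho_m$-neighborhood of $\mathcal Q$ in $W$.

Take expectations and use Fubini's theorem and (3.4):
$$\int_{\mathcal Q}q_m^\delta(x)\,\mathrm dx\le\tfrac14|\mathcal Q|+\tfrac18|\mathcal Q^+|+\int_{\mathcal Q}\mathbb P\big(z^l\in B_\delta\ \forall\,l\ge m,\ z^k\notin\mathcal T_k^\delta\mid z^m=x\big)\,\mathrm dx.$$
Let $k\to\infty$. The last integral tends to zero by (3.1) and dominated convergence, and $|\mathcal Q^+|\to|\mathcal Q|$ by (3.3). Since $\mathcal Q$ and $W$ are arbitrary, Lebesgue differentiation and Fubini's theorem give $q_m^\delta\le\frac38$ almost everywhere in $\mathbb R^n$, for every $m\ge m_0$.

The iterates have densities, so almost surely $q_m^\delta(z^m)\le\frac38$ for all $m\ge m_0$. By (3.1), $\mathbb P(\mathcal E_\delta)=0$. This proves (a). ∎

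## 4 Application: Deep ReLU networks

Consider a fully connected network with $D\ge1$ hidden layers of arbitrary widths. With $h^0:=x\in\mathbb R^d$ and $\bar h^l:=(h^l,1)$, it is given by
$$u^l=W^l\bar h^{l-1},\qquad h^l=(u^l)_+\quad(1\le l\le D),\qquad N(\theta;x)=W^{D+1}\bar h^D\in\mathbb R.$$
All weights and biases $\theta=(W^1,\dots,W^{D+1})$ are trained. For $\xi=(x,y)$ and $\lambda\ge0$, the sample loss is $\frac12(N-y)^2+\frac\lambda2\|\theta\|^2$. Backpropagation returns
$$G(\theta;\xi)=(N-y)\nabla N+\lambda\theta.$$
Here and below, $\nabla$ is the derivative in $\theta$ with the *gates* $\chi_j:=\mathbf 1\{u_j>0\}$ held fixed, and $j$ ranges over the hidden neurons.

**Assumption 4.1 (Data).** The input $x$ has a continuous density $p$ on $\mathbb R^d$ with compact support $\mathcal X$. The label $y$ is bounded, $\mathbb E[y\mid x]$ is continuous on $\mathcal X$, and $\operatorname{Var}(y\mid x)>0$ almost surely.

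### 4.1 The two Hessians of a network

Two hidden neurons are *twins* if they lie in the same layer and their incoming weights, including the bias, are positive multiples of each other. A *class* is a maximal set of twins, possibly a single neuron.

Fix a parameter $\theta^*$, a neuron $j$ and an input $x$. Consider the neurons in the layers up to and including that of $j$, except for the class of $j$. Let $\mathcal P_j(x)\subset\mathbb R^d$ be the set of inputs at which each of them has the same sign ($-$, $0$ or $+$) as at $x$. By induction on the layers, $\mathcal P_j(x)$ is a relatively open convex polyhedron on which $u_j$ is affine.

**Definition 4.2 (Nondegenerate kinks).** The parameter $\theta^*$ is *regular* if, for every $j$ and every $x\in\mathcal X$, the function $u_j(\theta^*;\cdot)$ does not vanish identically on $\mathcal P_j(x)$.

This is a transversality condition in the spirit of [19], modified to allow twins. When all other parameters are fixed, the condition for $j$ fails for only finitely many values of its bias. Hence almost every parameter is regular. Splitting neurons into twins preserves regularity.

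Let $Z_j:=\{x\in\mathcal X:u_j(\theta^*;x)=0\}$ be the kink of neuron $j$, with surface measure $\mathrm dS$. Put $c_j:=\partial N/\partial h_j$ and $r(x):=N(\theta^*;x)-\mathbb E[y\mid x]$.

**Lemma 4.3 (Calculus of kinks).** *Let Assumption 4.1 hold and let $\theta^*$ be regular. Kinks of different classes meet only within a finite union $\Sigma$ of affine subspaces of dimension at most $d-2$. The three conditions of Definition 2.2, apart from $\lambda_{\min}(H)<0$, hold at $\theta^*$ with*
$$A=\mathbb E\big[\nabla N\nabla N^\top+r\nabla^2N\big]+\lambda I,\qquad H-A=\sum_j\int_{Z_j}\frac{r\,p\,c_j}{\|\nabla_xu_j\|}\,\nabla u_j\nabla u_j^\top\,\mathrm dS.$$

The proof is in Appendix B. In particular, the expected loss is twice differentiable at a regular parameter, and every regular strict saddle is admissible. The next result bounds $\vartheta$ whenever Theorem 2.5 (b) does not apply.

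**Proposition 4.4.** *Let Assumption 4.1 hold, and let $\theta^*$ be a regular strict saddle with $PG(\theta^*;\xi)=0$ almost surely.*

*(i) If $\theta^*$ has no twins, then $\vartheta<0$.*

*(ii) If $\lambda>0$ or $D=1$, then $\vartheta\le\lambda$.*

*Proof.* For $v\in\mathcal N$, we have $(N-y)\langle\nabla N,v\rangle+\lambda\langle\theta^*,v\rangle=0$ almost surely. Since $\operatorname{Var}(y\mid x)>0$, this forces
$$\langle\nabla N(\theta^*;x),v\rangle=0\qquad\text{for almost every }x\text{ with }p(x)>0.\tag{4.1}$$
Away from $\Sigma$, the jump of $\nabla N$ across the kink $Z_{\mathcal C}$ of a class $\mathcal C$ is $\sum_{j\in\mathcal C}c_j\nabla u_j$. Hence
$$\sum_{j\in\mathcal C}c_j\langle\nabla u_j,v\rangle=0\qquad\text{on }(Z_{\mathcal C}\cap\{p>0\})\setminus\Sigma.\tag{4.2}$$

Write the incoming weights of $j\in\mathcal C$ as $t_jw$ with $t_j>0$. Let $\bar h$ be the input to this layer and put $u:=\langle w,\bar h\rangle$. Then
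$$\nabla_xu_j=t_j\nabla_xu,\qquad\nabla u_j=\iota_j(\bar h)+t_jg.$$
Here $\iota_j$ places a vector in the row of incoming weights of $j$. The vector $g$ is the derivative of $u$ with respect to the lower layers, and it does not depend on $j$.

Take an eigenvector $v\in E_u$ of $H$, and put $\zeta:=(H-A)v\in\mathcal N$. In the formula of Lemma 4.3, the terms containing $g$ cancel by (4.2). Therefore
$$\zeta=\sum_{\mathcal C}\int_{Z_{\mathcal C}}\frac{r\,p}{\|\nabla_xu\|}\sum_{j\in\mathcal C}\frac{c_j\langle\nabla u_j,v\rangle}{t_j}\,\iota_j(\bar h)\,\mathrm dS.$$
This expression has three consequences.

1. The output-layer component of $\zeta$ is zero.
2. Each row $\zeta_j$ in layer $l+1$ lies in the span of the vectors $\bar h^l(x)$.
3. By (4.2), $\sum_{j\in\mathcal C}t_j\zeta_j=0$ for each class.

If $\zeta=0$, then $Av=Hv$ and so $\vartheta<0$. By property 3, this is always the case when there are no twins. This proves (i).

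For (ii), it remains to show that $\langle\zeta,A\zeta\rangle=\lambda\|\zeta\|^2$. By (4.1) and the formula for $A$, it suffices to prove $\langle\zeta,\nabla^2N\,\zeta\rangle=0$. If $D=1$, this follows from property 1, because with fixed gates $N$ is affine in $W^1$.

Now let $\lambda>0$. Let $V_l$ be the space of vectors $b$ indexed by layer $l$, extended by a zero bias coordinate, such that $\sum_{j\in\mathcal C}t_jb_j=0$ for every class in that layer. Put $V_0:=\{0\}$. Since $h_j=t_ju_+$ within a class, every $\bar h^l(x)$ is orthogonal to $V_l$. Criticality expresses row $i$ of $W^{l+1}$ as
$$-\lambda^{-1}\,\mathbb E\big[(N-y)(\partial N/\partial u_i)\,\bar h^l\big],$$
where $u_i=N$ for the output layer. Thus $W^{l+1}$ annihilates $V_l$. By property 2, so does the layer component $\zeta^{l+1}$. By property 3, $\zeta^{l+1}$ maps into $V_{l+1}$ for $l<D$.

Fix the gates at their values for $(\theta^*,x)$ and move the parameter to $\theta^*+s\zeta$. If $\bar h^l$ changes by an element of $V_l$, then $u^{l+1}$ changes by $s\zeta^{l+1}\bar h^l\in V_{l+1}$. Twins have equal gates, so $\bar h^{l+1}$ also changes by an element of $V_{l+1}$. By induction and property 1, the output does not depend on $s$. Hence $\langle\zeta,\nabla^2N\,\zeta\rangle=0$. ∎

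### 4.2 Avoidance and the optimal threshold

**Theorem 4.5 (SGD avoids regular strict saddles of ReLU networks).** *Let Assumptions 2.1 and 4.1 hold. Suppose that $\theta^0$ has a density and*
$$\alpha_0^{-1}>1+\lambda+\sup|y|\sqrt{1+\|x\|^2}.$$

*(i) For every $\lambda\ge0$, almost surely SGD does not converge to a regular strict saddle without twins.*

*(ii) Suppose $0<\lambda<\sigma$, or $0=\lambda<\sigma$ and $D=1$. Then almost surely SGD does not converge to any regular strict saddle.*

*In particular, (ii) applies at every depth to $\alpha_k=c/(k+k_0)$ with $0<c\lambda<1$ and $k_0$ large enough for the bound on $\alpha_0$.*

*Proof.* Fix a sample and one of the finitely many gate patterns. The corresponding update map is polynomial in $\theta$. At $\theta=0$ we have $N=0$, $\|\nabla N\|=1$ and $\|\nabla^2N\|\le\sqrt{1+\|x\|^2}$. So the Jacobian determinant of the update map is a polynomial that does not vanish at $0$. The map is therefore a local diffeomorphism off a null set, and preimages of null sets are null. It follows that every $\theta^k$ has a density.

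By Lemma 4.3, each saddle in question is admissible. Either Theorem 2.5 (b) applies to it, or Proposition 4.4 gives $\vartheta<\sigma$ and Theorem 2.5 (a) applies. Corollary 2.6 completes the proof. ∎

The same proof covers mini-batches of any fixed size. Averaging leaves $H$ and $A$ unchanged, preserves the rare-cut condition, and does not affect whether $PG(\theta^*;\xi)$ vanishes almost surely.

We finally check that the threshold cannot be improved within the class of networks.

**Proposition 4.6.** *For every $\lambda>0$ there are data with $d=1$ that satisfy Assumption 4.1 and have the following property. Suppose $\sigma<\lambda$ and $\sum_k\alpha_k^2$ is sufficiently small in terms of $\lambda$ and $\sigma$. Then, from a nonempty open set of initial points, SGD on the network with one hidden layer of width two converges to a regular strict saddle with probability at least $\frac12$.*

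*Proof.* Let $p(x):=(1-|x|)_+$, $\bar x:=(x,1)$ and $v^*:=(1,0)$. Choose a continuous function $r$ with
$$\mathbb E\,r=0,\qquad\mathbb E[r\,\mathbf 1_{x>0}\,\bar x]=-\lambda v^*,\qquad r(0)=-\lambda-\epsilon.$$
Let $y$ be $x_+-r(x)$ plus an independent random sign. For the one-neuron network $a\langle w,\bar x\rangle_++b$, the point $\omega^*:=(1,v^*,0)$ is regular and critical. By Lemma 4.3, its Hessian form in the direction $(\dot a,\dot w,\dot b)$ is
$$\mathbb E\big[\big((\dot a+\dot w_1)x_++\dot w_2\mathbf 1_{x>0}+\dot b\big)^2\big]+\lambda(\dot a-\dot w_1)^2+\lambda\dot b^2-\epsilon\dot w_2^2.$$
Fix $\epsilon>0$ so small that this form is positive definite.

In the two-neuron network, consider the points $(a_j,w_j)=t_j(1,v^*)$, $b=0$, with $t_j>0$ and $t_1^2+t_2^2=1$. They are regular and critical. Moving the two hidden biases in the direction $(t_2,-t_1)$ has curvature $-\epsilon$, so they are strict saddles.

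Put $v_j:=w_j/a_j$ and $\Delta:=v_1-v_2$. With $\bar a:=(a_1^2+a_2^2)^{1/2}$, define the merged parameter $\omega:=(\bar a,\bar av_1,b)$. In terms of $g_j:=(y-N)\chi_j\bar x$, one step of size $\alpha$ reads
$$a_j^+=a_j\big(1-\alpha\lambda+\alpha\langle g_j,v_j\rangle\big),\qquad v_j^+=\frac{(1-\alpha\lambda)v_j+\alpha g_j}{1-\alpha\lambda+\alpha\langle g_j,v_j\rangle}.$$
Work in a region where $a_1,a_2>0$ and both $\|\omega-\omega^*\|$ and $\|\Delta\|$ are small. There $\langle g_j,v_j\rangle=(y-N)\langle v_j,\bar x\rangle_+$, so $\omega$ performs a step of one-neuron SGD up to an error $O(\alpha\|\Delta\|)$. For some $c'>0$, it follows that
$$\mathbb E\|\omega^+-\omega^*\|^2\le(1-c'\alpha)\|\omega-\omega^*\|^2+C\alpha(\alpha+\|\Delta\|).\tag{4.3}$$
The two gates differ with probability $O(\|\Delta\|)$. If they agree, then
$$\Delta^+=\Delta-\alpha\big(\langle g_1,v_1\rangle\Delta+\langle g_1,\Delta\rangle v_2\big)+O(\alpha^2\|\Delta\|).$$
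Fix $\lambda'\in(\sigma,\lambda)$. Since $\mathbb Eg_1$ is close to $\lambda v^*$ and each $v_j$ is close to $v^*$, a small region and small steps give
$$\mathbb E\big[\|\Delta^+\|\,\mathbf 1_{\chi_1=\chi_2}\big]\le(1-\lambda'\alpha)\|\Delta\|.$$

Stop the process once it leaves the region or a sample gives different gates. By (2.2), the expected sum of $\|\Delta^k\|$ before stopping is $O(\|\Delta^0\|)$. Stopping because the gates differ, or because $\Delta$ becomes too large, thus has probability $O(\|\Delta^0\|)$. By (4.3) and Lemma A.2, stopping because of $\omega$ has probability at most
$$C\Big(\|\omega^0-\omega^*\|^2+\sum_k\alpha_k^2\Big)+O(\|\Delta^0\|),$$
where $C$ does not depend on the schedule. The total is at most $\frac12$ on a nonempty open set of initial points.

If the process is never stopped, then $\omega^k\to\omega^*$ and $\sum_k\|\Delta^k\|<\infty$ almost surely. The increments of $\log(a_1/a_2)$ are $O(\alpha_k\|\Delta^k\|)$, so this quantity converges as well. The iterates therefore converge to one of the saddles above. ∎

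## 5 Conclusion

For sample gradients with rare cuts, negative curvature of the expected loss is not enough to guarantee avoidance. It is enough, for iterates with densities, when the mean sample Hessian contracts some direction of $\mathcal N$ more slowly than the step-sizes decay. At regular saddles of ReLU networks with noisy labels and positive weight decay, either the noise excites $\mathcal N$ or the slowest contraction rate there is at most $\lambda$. This gives the threshold $\sigma=\lambda$ at every depth.

We have not settled the borderline case $\vartheta=\sigma$. Without weight decay, saddles with twins are covered only when $D=1$ and $\sigma>0$. Finite training sets and degenerate kinks, such as those of identically zero neurons, lie outside our assumptions on networks.

## Appendix A: Preparatory tools

**Lemma A.1 (Dubins–Savage [17]).** *Let $Y$ be a square-integrable martingale started at zero, with predictable quadratic variation $\langle Y\rangle$. For $a,b>0$,*
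$$\mathbb P\big(Y_i\ge a+b\langle Y\rangle_i\text{ for some }i\big)\le(1+ab)^{-1}.$$

**Lemma A.2.** *Let $V_k,W_k,b_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k-W_k+b_k$ and $\mathbb E[V_0+\sum_kb_k]<\infty$. Then $V_k$ converges and $\sum_kW_k<\infty$ almost surely. Moreover, $\mathbb P(\sup_kV_k\ge t)\le t^{-1}\mathbb E[V_0+\sum_kb_k]$ for $t>0$.*

The first assertion is the Robbins–Siegmund theorem [18]. The second follows from optional stopping.

## Appendix B: Proof of Lemma 4.3

**Step 1: Geometry of the kinks.** For a gate pattern $\chi$, let $u_j^\chi$ be the pre-activation obtained by replacing every $(u_i)_+$ with $\chi_iu_i$. It is polynomial in $\theta$ and affine in $x$. Call $\chi$ *compatible* with $x$ if $\chi_i=\mathbf 1\{u_i(\theta^*;x)>0\}$ whenever $u_i(\theta^*;x)\ne0$. In that case $u_j^\chi(\theta^*;\cdot)=u_j(\theta^*;\cdot)$ on $\mathcal P_j(x)$. If also $x\in Z_j$, regularity gives $\nabla_xu_j^\chi(\theta^*)\ne0$.

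Let $x\in Z_i\cap Z_j$, where $i$ and $j$ are in different classes and $i$ is not in a higher layer than $j$. Then $u_i$ vanishes on $\mathcal P_j(x)$. By regularity, $u_i$ does not vanish on a neighborhood of $x$, so $\dim\mathcal P_j(x)\le d-1$. The function $u_j$ is affine and nonconstant on $\mathcal P_j(x)$, so its zero set there has dimension at most $d-2$. There are finitely many such polyhedra, which proves the claim about $\Sigma$.

**Step 2: Rare cuts.** Let $\theta$ be close to $\theta^*$ and let $t$ be small. By compactness, the gate pattern at any $x\in\mathcal X$ with $|u_j(\theta;x)|\le t$ is compatible with some point of $Z_j$. By Step 1, these inputs are covered by a bounded number of slabs of width $O(t)$. Slicing each slab by parallel hyperplanes gives
$$\mathbb P(|u_j(\theta;x)|\le t)\le Ct,\qquad\mathbb P\big(|u_j(\theta;x)|\le t,\ \operatorname{dist}(x,\Sigma)\le s\big)\le Cst.\tag{B.1}$$
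On $B_2(\theta^*)$, the pre-activations are $C_0$-Lipschitz in $\theta$ for some $C_0$, uniformly over $\mathcal X$. Put
$$\operatorname{rad}(\theta;\xi):=\min\Big\{1,\ \min_j|u_j(\theta;x)|/C_0\Big\}.$$
On the ball of this radius the gates are constant, so $G$ is a polynomial with uniformly bounded derivatives. This proves the rare-cut condition and the formula for $A$. By dominated convergence, $F$ is the gradient of the expected loss near $\theta^*$.

**Step 3: The derivative of the mean field.** Let $\theta,\theta'\to\theta^*$, put $\Delta:=\theta'-\theta$, and fix $s>0$. By (B.1), the gates at $\theta$ and $\theta'$ differ with probability $O(\|\Delta\|)$. We split $F(\theta')-F(\theta)$ according to the input.

Inputs at which all gates agree contribute $A\Delta+o(\|\Delta\|)$. Inputs within distance $s$ of $\Sigma$ at which some gate differs contribute $O(s\|\Delta\|)$, by (B.1).

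Each remaining input is close to the kink of a single class $\mathcal C$. By compactness, all other pre-activations are bounded away from zero there. The quantities $c_j$ and $\nabla u_j$ involve no gates from the layer of $j$, and the activations are continuous in $\theta$. Backpropagation therefore gives, uniformly over these inputs,
$$G(\theta';\xi)-G(\theta;\xi)=\sum_{j\in\mathcal C}(\chi_j'-\chi_j)(N-y)\,c_j\nabla u_j+o(1),$$
with the coefficients evaluated at $(\theta^*,x)$.

Near such an input, $u_j$ is polynomial in $\theta$ and affine in $x$, with $\nabla_xu_j\ne0$. The set where $\chi_j'\ne\chi_j$ is thus a layer along the kink of signed thickness
$$\frac{\langle\nabla u_j,\Delta\rangle}{\|\nabla_xu_j\|}+o(\|\Delta\|).$$
Integrate across this layer, using the continuity of $rp$. Let $K$ be the sum of surface integrals in the lemma. The remaining inputs contribute $K\Delta+O(s\|\Delta\|)+o(\|\Delta\|)$, where the middle term accounts for the parts of the kinks near $\Sigma$.

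Since $s$ is arbitrary, $F(\theta')-F(\theta)=(A+K)\Delta+o(\|\Delta\|)$. Both $A$ and $K$ are symmetric. ∎
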